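# Observation Mode Scheduling for Fleets under Recurrence Constraints: Optimal Capacity Is Linear up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autonomous systems often share a sensing resource whose capacity must never be exceeded. We consider $N$ identical, dynamically independent, finite non-deterministic systems with priced observation modes. Each must satisfy a recurrence formula, i.e., an LTL formula recognized by a deterministic Büchi automaton. Let $K(N)$ be the least per-step capacity with which a central controller can guarantee this in the worst case. We prove that if one system can satisfy the formula, then $\alpha N\le K(N)\le \alpha N+C$ for some $\alpha$ and all $N$. The constant $C$ is explicit, and doubly exponential in the size of the belief game of one system. Hence $\alpha$ can be computed to any precision, and non-communicating teams of bounded size are nearly optimal in every large fleet. For co-safe formulas with a feasible deadline, the same $C$ works whatever the deadline. In contrast, comparing $\alpha$ exactly with a rational number is undecidable, already for safety. The proof rests on a strictly submodular Lyapunov function for monotone maps on the subsets of a finite set.

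## I. Introduction

Robots and vehicles seldom own all the sensing they use. A radar, a localization service or a radio channel serves a whole fleet, and it can deliver only a limited amount of information in each step. In safety critical applications, a low average demand is not enough, because disturbances may make many systems need a measurement at the same moment. The designer has to know how much capacity suffices in the worst case.

Sharing sensors among many processes is a classical topic in sensor scheduling. For stochastic processes it is treated as a restless bandit problem [2], [3], whose relaxation is asymptotically exact for the expected average reward under a stability assumption [4]. Hard guarantees are studied in windows scheduling [5], where the demands are fixed in advance.

In formal methods, priced observation has been studied for a single system [6], [7]. Tesařová, Svoreňová, Barnat and Černá [1] introduced non-deterministic transition systems (NTS) with observation modes. They minimize the worst-case cost of satisfying a syntactically co-safe LTL (scLTL) formula, with or without a deadline, and they propose infinite-time properties and objectives as future work. A belief construction can be applied to the product of any given number of systems. However, it has to be repeated for each number, and it says nothing about larger fleets.

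In this work, we treat all fleet sizes at once, over an infinite horizon. Let $K(N)$ be the least capacity for $N$ dynamically independent copies of an NTS. Since $K$ is subadditive, $K(N)/N$ tends to a limit $\alpha$. This gives no rate of convergence, and so no way to compute $\alpha$. A large fleet can divide itself among actions in proportions that a small fleet can only round. Every step creates new rounding errors, and an adversary has unlimited time to accumulate them.

We show that the controller can prevent this accumulation. Assume that the systems are finite, the costs are rational, and one system can satisfy the formula. Our results are as follows.

1. For every recurrence formula, $\alpha N\le K(N)\le\alpha N+C$ for all $N$, with an explicit but very large constant $C$ (Theorem 1). No connectivity or stability assumption is needed. Thus $\alpha$ is computable, and independent teams of size $\lceil C/\varepsilon\rceil$ lose at most $\varepsilon N+C$ against the best central controller.
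2. For scLTL formulas with a feasible deadline, the same law holds with a constant independent of the deadline (Theorem 2).
3. Whether $\alpha$ is at most a given rational number is undecidable, even for the formula $\mathbf G\neg\mathit{fail}$ (Theorem 3).

The closest work is that of Nilsson and Ozay [8], who control large collections of systems under counting constraints by rounding a linear program. Their finite model is deterministic and their schedules are open-loop, so the rounding is done offline. Bertrand et al. [9] control populations of non-deterministic agents, but all agents receive the same action and there is no shared resource. To our knowledge, neither a constant gap nor the computability of $\alpha$ was known for individually controlled systems facing an adversary. The idea of bounding an online rounding error on all subsets at once comes from the carpool and chairman assignment problems [10], [11]. Our new tool is Lemma 1, which supplies such bounds when the errors are themselves moved around a game graph.

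Sec. II and III give the model and the problems. Sec. IV treats the infinite horizon, Sec. V deadlines, and Sec. VI the exact value of $\alpha$. Sec. VII solves a small example, and Sec. VIII lists what remains open.

## II. Preliminaries

### A. Notation

Let $U$ be a finite set. For $x\in\mathbb R^U$ and $B\subseteq U$, let $x(B)=\sum_{u\in B}x(u)$. For $h\colon 2^U\to\mathbb R$, we write $x\le h$ if $x(B)\le h(B)$ for all $B$. Let
$$\partial h(B,B')=h(B)+h(B')-h(B\cap B')-h(B\cup B').$$
We call $h$ *$c$-submodular* if $\partial h(B,B')\ge c$ whenever neither of $B,B'$ contains the other. It is *submodular* if it is $0$-submodular, and *supermodular* if $-h$ is submodular.

We use Frank's *sandwich theorem* [12]. If $h_1$ is supermodular, $h_2$ is submodular, $h_1\le h_2$ and $h_1(\emptyset)=h_2(\emptyset)=0$, then some $x\in\mathbb R^U$ satisfies $h_1\le x\le h_2$. If $h_1$ and $h_2$ are integer-valued, $x$ can be chosen integral.

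### B. Fleet with observation modes

**Definition 1 (NTS with observation modes [1]).** An NTS has finite sets of states $S$ and actions $A$, a transition function $T\colon S\times A\to2^S\setminus\{\emptyset\}$, an initial state $s_{\rm init}$ and a labeling $L\colon S\to2^{AP}$. Each mode $m$ in a finite set $M$ has an observation function $\gamma_m$ on $S$ and a rational cost $g_m\ge0$. The largest cost is $g_{\max}$.

A disabled action is modeled by a transition to a sink that violates the specification.

**Definition 2 (Fleet).** A fleet of size $N$ consists of $N$ copies of the NTS, all starting in $s_{\rm init}$. In each step, a *strategy* chooses a pair $(a_i,m_i)$ for every copy $i$, based on the past observations of all copies. The environment moves copy $i$ from $s_i$ to any state $s_i'\in T(s_i,a_i)$, and $\gamma_{m_i}(s_i')$ is observed. The *load* of the step is $\sum_i g_{m_i}$.

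The copies are dynamically independent in the sense that every combination of individual transitions is possible. The environment may coordinate its choices.

### C. Specification

A *recurrence formula* [13] is an LTL formula whose models are accepted by a deterministic Büchi automaton $(Q,2^{AP},\delta,q_0,Q_F)$. A run of the automaton accepts if it visits $Q_F$ infinitely often.

The class contains all safety formulas, surveillance $\mathbf{GF}p$ and response $\mathbf G(p\to\mathbf Fq)$, and it is closed under conjunction. It also contains scLTL. For an scLTL formula we use the automaton of good prefixes, as in [1], in which $Q_F$ is closed under transitions.

## III. Problem formulation

A strategy is *correct* if every copy satisfies the formula $\varphi$ on every run. Its *peak* is the largest load over all runs and steps. We assume that a correct strategy exists for one copy, since otherwise none exists for any fleet.

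**Problem 1 (Optimal fleet control).** Given an NTS with observation modes and a recurrence formula, determine for all $N$ the least peak $K(N)$ of a correct strategy.

**Problem 2 (Bounded optimal fleet control).** Given an NTS with observation modes, an scLTL formula and a deadline $k$ that one copy can meet, determine for all $N$ the least peak $K_k(N)$, over the first $k$ steps, of a strategy under which every copy produces a good prefix within $k$ steps.

Running two strategies side by side shows that $K(N+N')\le K(N)+K(N')$. By Fekete's lemma,
$$\alpha:=\lim_{N\to\infty}\frac{K(N)}N=\inf_N\frac{K(N)}N. \tag{1}$$
We define $\alpha_k$ from $K_k$ in the same way.

**Example 1.** Suppose that a rover needs a position fix of cost 1 at least once in every three steps. Then $K(N)=\lceil N/3\rceil$. Suppose instead that, after each fix, the environment decides whether the next one is due in exactly two or exactly three steps. The long-run average cost of a rover is at most $1/2$. But the environment can make all fixes coincide, so $K(N)=N$.

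## IV. Optimal fleet control

We first view the fleet as tokens on the belief game of one system. We then let a small fleet imitate an arbitrarily larger one. A Lyapunov function describes the differences between the two fleets that we tolerate, and the sandwich theorem keeps the difference within these bounds. Finally, we lead the tokens to accepting beliefs one at a time.

### A. Constructing the belief game

In the product of the NTS and the automaton, action $a$ leads from $(s,q)$ to $(s',\delta(q,L(s')))$ for each $s'\in T(s,a)$. Let $\mathrm{post}_a$ be this successor map, and let $P_F=S\times Q_F$.

A *belief* is a pair $(Z,R)$ with $R\subseteq Z\subseteq S\times Q$. It is *accepting* if $R=\emptyset$. The initial belief has $Z=\{(s_{\rm init},\delta(q_0,L(s_{\rm init})))\}$ and $R=\emptyset$. At a belief, the controller chooses a *move* $((Z,R),a,m)$, of cost $g_m$. The environment then chooses a non-empty class $Z'$ of the partition of $\mathrm{post}_a(Z)$ induced by $\gamma_m$. The next belief is $(Z',R')$, where
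$$R'=\begin{cases}Z'\setminus P_F&\text{if }R=\emptyset,\\ (Z'\cap\mathrm{post}_a(R))\setminus P_F&\text{otherwise.}\end{cases}$$

This is the breakpoint construction [14]. If $R$ is empty infinitely often, every product run consistent with the observations accepts. Otherwise, König's lemma gives a consistent run that eventually stays in the sets $R$, and this run rejects.

By independence, the consistent runs of a fleet are exactly the tuples of consistent runs of its copies. Problem 1 is therefore a perfect-information game with $N$ tokens, each of which must visit accepting beliefs infinitely often.

Büchi games are determined [15]. A correct strategy thus never lets a token reach a vertex from which a single token loses. We delete these vertices and the unreachable ones, and obtain an arena in the following sense.

**Definition 3 (Arena).** An arena is a finite bipartite directed graph on $U=V\cup E$ in which every vertex has a successor. The controller owns the beliefs $V$, and the environment owns the moves $E$. Moves have rational costs $g(e)\ge0$, one belief is initial, and some beliefs are accepting. From every vertex, the controller can force a single token to visit accepting beliefs infinitely often.

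Let $n=|U|$. A step consists of two *half-steps*, and in each of them every token crosses one edge. For $B\subseteq U$, let
$$\pi B=\{v\in V:\text{all successors of }v\text{ are in }B\}\cup\{e\in E:\text{some successor of }e\text{ is in }B\}.$$
The map $\pi$ is monotone and fixes $\emptyset$ and $U$.

### B. Constructing a Lyapunov function

Fix $p\ge1$ with $\pi^{2p}=\pi^p$, and call a set $X$ *periodic* if $\pi^pX=X$. Every set $\pi^pB$ is periodic. The map $\pi$ permutes the periodic sets, and its inverse on them is the monotone map $\pi^{p-1}$.

**Lemma 1.** Let $|U|=n$, and let $\pi\colon2^U\to2^U$ be any monotone map that fixes $\emptyset$ and $U$. There is a function $f\colon2^U\to[0,3^{2^n}]$ such that

- (F1) $f(\emptyset)=f(U)=0$;
- (F2) $f$ is 1-submodular;
- (F3) $f(\pi B)=f(B)$ if $B$ is periodic, and $f(\pi B)\le f(B)-1$ otherwise;
- (F4) $f(Y)\le f(X)-1$ for all periodic sets $\emptyset\ne X\subsetneq Y$.

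*Proof.* We first find a real function satisfying (F2) and (F3). For periodic $B$ it is enough to require $f(\pi B)\le f(B)$, since equality follows by going around the orbit.

Suppose that these inequalities are infeasible. By Farkas' lemma, there are weights $\lambda_{B,B'}\ge0$ on incomparable pairs and $\mu_B\ge0$ on sets such that
$$\sum\lambda_{B,B'}\,\partial\psi(B,B')+\sum_B\mu_B\big(\psi(B)-\psi(\pi B)\big)=0\quad\text{for all }\psi\colon2^U\to\mathbb R. \tag{2}$$
Moreover, $\lambda\ne0$ or $\mu$ is positive on a non-periodic set. From (2),
$$\sum_B\mu_B\,\psi(\pi B)\le\sum_B\mu_B\,\psi(B)\quad\text{for all supermodular }\psi. \tag{3}$$

*Claim. Every $\mu\ge0$ satisfying (3) is supported on periodic sets and is constant on each of their orbits.*

Given the claim, the second sum in (2) vanishes. The function $\psi(B)=|B|^2$ has $\partial\psi<0$ on incomparable pairs, so (2) gives $\lambda=0$. This is the desired contradiction.

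We prove the claim by induction on the size of the support of $\mu$. Let the support be non-empty, and call a set *covered* if it contains a member of the support. For every $Y$, the function $\mathbf 1[\,\cdot\subseteq Y]$ is supermodular. Using it in (3) with $Y=\pi B$ shows that $\pi B$ is covered whenever $\mu_B>0$. By monotonicity, $\pi$ maps covered sets to covered sets. Hence covered periodic sets exist, and $\pi$ permutes the inclusion-minimal ones. Let $\mathcal O$ be an orbit of minimal covered periodic sets.

For $X\in\mathcal O$, let $\tau_X(B)$ be the least $t\ge0$ with $\pi^t(B\cap X)=\pi^tX$, or $\infty$ if there is none. Define
$$\psi_X(B)=2^{-|X\setminus B|-(n+1)\tau_X(B)},\qquad\text{where }2^{-\infty}=0.$$
This value depends only on the trace $B\cap X$. Since $\tau_X$ does not increase when the trace grows, $\psi_X$ at least doubles when the trace grows strictly. If two traces are comparable, then $\partial\psi_X(B,B')=0$. Otherwise, $\psi_X(B\cup B')\ge\psi_X(B)+\psi_X(B')$. So $\psi_X$ is supermodular.

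Next,
$$\psi_{\pi X}(\pi B)\ge\psi_X(B),\quad\text{strictly if }0<\tau_X(B)<\infty. \tag{4}$$
Indeed, both sides are 1 if $\tau_X(B)=0$, and the right side is 0 if $\tau_X(B)=\infty$. In the remaining case, $\pi B\cap\pi X\supseteq\pi(B\cap X)$ gives $\tau_{\pi X}(\pi B)\le\tau_X(B)-1$. The exponent thus gains at least $n+1$ and loses at most $n$.

Apply (3) to $\sum_{X\in\mathcal O}\psi_X$. By (4), every $B$ in the support has $\tau_X(B)\in\{0,\infty\}$ for all $X\in\mathcal O$.

Now let $B\subseteq X\in\mathcal O$ with $\mu_B>0$. The set $\pi^pB\subseteq X$ is covered and periodic, so it equals $X$ by minimality. Thus $\tau_X(B)$ is finite, hence zero, and $B=X$. It follows that each $X\in\mathcal O$ belongs to the support and contains no other member of it. Using $\mathbf 1[\,\cdot\subseteq\pi X]$ in (3) now gives $\mu_X\le\mu_{\pi X}$, so $\mu$ is constant on $\mathcal O$. Setting $\mu$ to zero on $\mathcal O$ removes the same amount from both sides of (3). The induction hypothesis completes the proof of the claim.

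We now have a function satisfying (F2) and (F3). Let $\nu(B)$ be the number of periodic sets not contained in $B$. Then $\nu$ is submodular, $\nu(\pi B)\le\nu(B)$, and $\nu(Y)<\nu(X)$ for periodic $X\subsetneq Y$. Adding a large multiple of $\nu$ gives (F4). Add a constant to make all values at least 1, and then lower the values at $\emptyset$ and $U$ to 0. This gives (F1) and preserves (F2)–(F4).

Finally, (F1)–(F4) and $f\ge0$ define a non-empty polyhedron in the non-negative orthant, so it has a vertex. Each constraint has at most four non-zero coefficients, and all coefficients and right-hand sides lie in $\{0,\pm1\}$. By Cramer's rule and Hadamard's inequality, the coordinates of a vertex are at most $(\sqrt5)^{2^n}\le3^{2^n}$. ∎

### C. Constructing one half-step

A fleet has *grain* $1/j$ if it consists of tokens of mass $1/j$, for an integer $j\ge1$. It has grain 0 if its mass is arbitrarily divisible. Its *configuration* $x\in\mathbb R^U_{\ge0}$ gives the mass at each vertex. The load of a configuration on $E$ is $\sum_e g(e)x(e)$.

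Let $x'\in\mathbb R^U$ have the same total mass as $x$, with entries that are multiples of the grain if the grain is positive. By the supply–demand form of Hall's theorem [16], $x'$ can follow $x$ in one half-step if and only if, for all $B$,
$$x'(B)\ge x(\pi B)\ \text{ when }x\text{ is on }V,\qquad x'(B)\le x(\pi B)\ \text{ when }x\text{ is on }E. \tag{5}$$
Either condition implies $x'\ge0$. The function $B\mapsto x(\pi B)$ is supermodular in the first case and submodular in the second.

We compare a *real* fleet $x$ with a simulated *shadow* fleet $y$. We choose the moves of the real controller and of the shadow environment.

**Lemma 2.** Let $x$ and $y$ have any grains, and let both be on $V$ or both on $E$. Put $d=x-y$. Let $h$ be 1-submodular, with $h(\emptyset)=0$, $h(U)=d(U)$ and $d(\pi B)\le h(B)$ for all $B$.

- (a) On $V$, for every successor $y'$ of $y$ there is a successor $x'$ of $x$ with $x'-y'\le h$.
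- (b) On $E$, for every successor $x'$ of $x$ there is a successor $y'$ of $y$ with $x'-y'\le h$.

*Proof.* Let $\lfloor\cdot\rfloor_\theta$ round down to a multiple of $\theta$, with no rounding for $\theta=0$. Rounding a 1-submodular function in this way gives a submodular function. Indeed, for $0<\theta\le1$, each resulting value of $\partial$ on an incomparable pair is a multiple of $\theta$ that exceeds $1-2\theta\ge-\theta$.

(a) Let $\theta$ be the grain of $x$. By (5), $x(\pi B)\le y(\pi B)+h(B)\le y'(B)+h(B)$. Hence
$$x(\pi B)\le\lfloor y'(B)+h(B)\rfloor_\theta .$$
The left side is supermodular and the right side is submodular. Both equal 0 at $\emptyset$ and $x(U)$ at $U$. The sandwich theorem gives a vector $x'$ of grain $\theta$ between them. By (5), it is a successor of $x$.

(b) Let $\theta$ be the grain of $y$. By (5), $x'(B)-h(B)\le x(\pi B)-h(B)\le y(\pi B)$. Hence
$$-\lfloor h(B)-x'(B)\rfloor_\theta\le y(\pi B).$$
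Again the left side is supermodular and the right side is submodular. Both equal 0 at $\emptyset$ and $y(U)$ at $U$. The sandwich theorem gives $y'$. ∎

By (F3), applying Lemma 2 with $h=f$ maintains $x-y\le f$ forever. This is enough for safety. It does not make each token visit accepting beliefs, and leading a token there changes the discrepancy. We have to do this infinitely often without accumulating error.

### D. Constructing a strategy for the fleet

For periodic $X$, let $X^{[t]}$ be the periodic set with $\pi^tX^{[t]}=X$. If a token is in $X^{[t]}$ at time $t$, the environment can keep it in $X^{[t']}$ at all later times $t'$. Here time counts half-steps.

Consider the following objective for one token:
$$\text{visit accepting beliefs infinitely often, and be outside }X^{[t]}\text{ at every time }t\ge0. \tag{$*_X$}$$
This is a Büchi game on a finite graph, since $X^{[t]}$ is periodic in $t$. Let $\mathrm{cl}\,X$ be the set of vertices from which the environment wins it. Then $X\subseteq\mathrm{cl}\,X$, and $\mathrm{cl}\,\emptyset=\emptyset$ by Definition 3. Unfolding one half-step gives
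$$\mathrm{cl}\,X=X\cup\pi(\mathrm{cl}\,X^{[1]})=\pi(\mathrm{cl}\,X^{[1]}),$$
because $X=\pi X^{[1]}$. Iterating $p$ times shows that $\mathrm{cl}\,X$ is periodic. We call $X$ *closed* if $\mathrm{cl}\,X=X$.

Take $f$ from Lemma 1, and put
$$D=4n+5,\qquad F=Df,\qquad \Delta=D\cdot3^{2^n}+n.$$
The real fleet has grain 1. The shadow fleet has grain $1/j$, starts in the same configuration, and is run by a correct strategy $\sigma$. The real strategy proceeds in *epochs*. Time is counted from the start of the current epoch, and $d_t=x_t-y_t$. Every epoch will start with $d_0\le F$, as the first one does.

Call a periodic set $X$ *critical* if $d_0(X)>F(X)-n$. The critical sets form a chain. Indeed, for incomparable critical sets $X,Y$ we would have
$$d_0(X\cap Y)+d_0(X\cup Y)>F(X)+F(Y)-2n\ge F(X\cap Y)+F(X\cup Y),$$
contrary to $d_0\le F$. The chain contains the closed sets $\emptyset$ and $U$, so at most $n-1$ critical sets are not closed. For each of those, (F4) gives
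$$y_0(\mathrm{cl}\,X\setminus X)\ge d_0(X)-d_0(\mathrm{cl}\,X)>F(X)-n-F(\mathrm{cl}\,X)\ge D-n\ge n. \tag{6}$$

**Algorithm 1 (One epoch).**

1. Select the next real token in cyclic order, and let $u_t$ be its position. Let $X_*$ be the largest critical set with $u_0\notin\mathrm{cl}\,X_*$. The selected token follows a winning strategy for $(*_{X_*})$.
2. For each non-closed critical set $X$, choose a *squad* of shadow tokens of total mass 1 in $\mathrm{cl}\,X\setminus X$. By (6), the squads can be chosen disjoint. Against each token of this squad, the shadow environment plays its winning strategy for the game $(*_X)$. Once the token enters $X^{[t]}$, it is kept in these sets.
3. The remaining tokens form the real and shadow *pools*. If $H_t$ is the configuration of all squads, the discrepancy of the pools is
$$\bar d_t(B)=d_t(B)-\mathbf 1[u_t\in B]+H_t(B).$$
Define $h_t(X^{[t]})=\bar d_0(X)$ for critical $X$, and $h_t(B)=F(B)-1$ for all other sets $B$. From time $t$ to $t+1$, move the pools by Lemma 2 with $h=h_{t+1}$.
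4. End the epoch at the first $t\ge1$ such that the selected token has visited an accepting belief at one of the times $1,\dots,t$, and the squad of each $X$ lies in $X^{[t]}$.

All controller moves of shadow tokens, including those in squads, are made by $\sigma$.

**Proposition 1 (Discrepancy).** Suppose that an epoch starts with $d_0\le F$. Then Lemma 2 applies in every half-step, and $|d_t(B)|\le\Delta$ for all $t$ and $B$. If the epoch ends at time $t$, then $d_t\le F$.

*Proof.* The squads have total mass at most $n-1$. So $\bar d_0\le F+n-1$, and $\bar d_0(X)>F(X)-n-1$ for critical $X$. Since $F$ is constant on periodic orbits,
$$F-(n+1)\le h_t\le F+n-1.$$
As $D-4(n+1)=1$, the function $h_t$ is 1-submodular. Also $h_t(\emptyset)=0$ and $h_t(U)=\bar d_0(U)$, and $\bar d_t(U)$ does not depend on $t$.

We maintain the conditions
$$\bar d_t\le F+n-1,\qquad\bar d_t(X)\le h_t(X)\ \text{ for periodic }X. \tag{7}$$
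They hold at $t=0$, because a non-critical periodic set has $\bar d_0(X)\le F(X)-n+(n-1)$. Assume them at time $t$. If $B$ is periodic, then $\bar d_t(\pi B)\le h_t(\pi B)=h_{t+1}(B)$. If not, then by (F3),
$$\bar d_t(\pi B)\le F(\pi B)+n-1\le F(B)-D+n-1\le h_{t+1}(B).$$
So Lemma 2 applies and gives $\bar d_{t+1}\le h_{t+1}$, which implies (7) at time $t+1$. Throughout the epoch, $d_t(B)\le\bar d_t(B)+1\le\Delta$. The lower bound follows by taking complements, since $d_t(U)=0$.

Let the epoch end at time $t$. If $B$ is not of the form $X^{[t]}$ with $X$ critical, then $d_t(B)\le h_t(B)+1=F(B)$. For critical $X$, the inequality $\bar d_t(X^{[t]})\le\bar d_0(X)$ reads
$$d_t(X^{[t]})\le d_0(X)+\Big(\mathbf 1[u_t\in X^{[t]}]-\mathbf 1[u_0\in X]\Big)-\Big(H_t(X^{[t]})-H_0(X)\Big). \tag{8}$$

The squad of any critical set $Y$ contributes a non-negative amount to the last bracket. If $Y\subseteq X$, this is because it ends inside $Y^{[t]}\subseteq X^{[t]}$. If $X\subseteq Y$, it is because it starts outside $X$.

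If $X$ is not closed, its own squad contributes 1 to the last bracket, and the first bracket is at most 1. If $X$ is closed, then either $u_0\in X$, or $X\subseteq X_*$ and hence $u_t\notin X^{[t]}$. Either way, the first bracket is at most 0. In all cases, (8) gives $d_t(X^{[t]})\le d_0(X)\le F(X)=F(X^{[t]})$. ∎

**Proposition 2 (Correctness).** Every epoch ends, and the real strategy is correct.

*Proof.* Suppose that an epoch lasts forever. The shadow play follows $\sigma$, so every squad token visits accepting beliefs infinitely often. It also violates its objective $(*_X)$, so it enters $X^{[t]}$ at some time $t$ and stays in these sets. There are finitely many squad tokens, and the selected token eventually visits an accepting belief. So the condition in step 4 is met, a contradiction.

Every real token is selected in infinitely many epochs, and it visits an accepting belief in each of them. ∎

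**Theorem 1.** Consider an NTS with observation modes and a recurrence formula that one copy can satisfy. Let $n$ be the size of its arena, and let
$$C=g_{\max}\big((4n+5)\,3^{2^n}+n\big).$$
Then, for every $N\ge1$,
$$\alpha N\le K(N)\le\alpha N+C.$$

*Proof.* The lower bound is (1). For the upper bound, let $\sigma$ be optimal for $jN$ tokens, and give each of them mass $1/j$. By Propositions 1 and 2, Algorithm 1 yields a correct strategy for $N$ tokens. In every step, its load exceeds the shadow load by
$$\sum_e g(e)\,d_t(e)\le g_{\max}\,d_t(\{e:d_t(e)>0\})\le g_{\max}\Delta=C.$$
Thus $K(N)\le K(jN)/j+C$. Let $j\to\infty$. ∎

**Corollary 1.** Under the assumptions of Theorem 1, let $\varepsilon>0$ and $N_0=\max(1,\lceil C/\varepsilon\rceil)$.

- (a) We have $0\le K(N_0)/N_0-\alpha\le\varepsilon$. In particular, $\alpha$ is computable to any precision.
- (b) Divide $N$ systems into $\lceil N/N_0\rceil$ teams of size at most $N_0$, and control each team optimally on its own. The peak is at most $K(N)+\varepsilon N+C$.

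*Proof.* Part (a) follows from Theorem 1 and the computation of $K(N_0)$ described below. In (b), the peak is at most $\alpha N+C\lceil N/N_0\rceil$, and $\alpha N\le K(N)$. ∎

*Complexity.* To compute $K(N)$, give each token a bit that is set at accepting beliefs, and reset the bits whenever all are set. A strategy is correct exactly when resets occur infinitely often. Counting the tokens for each vertex and bit gives a Büchi game with at most $(N+1)^{2n}$ positions, and there are at most $(N+1)^n$ candidate peaks. For a fixed system and formula, Corollary 1 therefore takes time polynomial in $1/\varepsilon$. The dependence on the system is severe, since $C$ is doubly exponential in $n\le3^{|S||Q|}(1+|A||M|)$. We do not claim that this dependence is optimal.

**Remark 1.** Propositions 1 and 2 hold for every initial placement of the tokens, and they do not involve the costs. Taking a disjoint union of arenas therefore covers fleets with finitely many types of systems and formulas. Since every count $x_t(B)$ is tracked within $\Delta$, the same imitation also meets several resource limits, or time-varying limits, up to an additive constant.

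## V. Bounded optimal fleet control

Adding a clock to the arena would make the constant depend on the deadline. We avoid this by applying Lemma 2 on the original arena and treating only the last $n$ steps separately.

**Theorem 2.** Let the formula be in scLTL, and let $C$ be as in Theorem 1. For every deadline $k$ that one copy can meet and every $N\ge1$,
$$\alpha_kN\le K_k(N)\le\alpha_kN+C.$$

*Proof.* Let $G$ be the set of beliefs with $Z\subseteq P_F$. A token that reaches $G$ is in $G$ after every later step. The deadline requires all tokens to be in $G$ after $k$ steps, so a strategy that meets it stays in the arena.

Since $P_F$ is closed under transitions, every belief that comes after an accepting one has $R=Z\setminus P_F$. Hence the second accepting belief of any play lies in $G$. The controller can therefore force $G$ from every belief of the arena, and an attractor strategy does so within $n$ steps.

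Run a shadow fleet of grain $1/j$ and mass $N$ by a strategy that attains $K_k(jN)$. During the first $k_0=\max(0,k-n)$ steps, maintain $x-y\le f$ by Lemma 2. The real load exceeds the shadow load by at most $C$.

After these steps, pair as many real tokens as possible with disjoint groups of $j$ shadow tokens at the same belief. The number of unpaired real tokens is
$$\sum_v\max\big(0,\,x(v)-\lfloor y(v)\rfloor\big)\le3^{2^n}+n.$$
If there are any, then $k_0>0$ and $n$ steps remain, so they can reach $G$ in time on their own.

In each remaining step, regroup the paired shadow tokens into as many groups of $j$ with the same move as possible. Assign to each group a distinct paired real token at the same belief. That token takes the move of the group, and the group copies the token's outcome. Each move leaves fewer than $j$ shadow tokens over, so at most $n$ real tokens become unpaired in the step.

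A newly unpaired token shares its belief with a shadow token. From this belief, $G$ can be forced by the deadline, since otherwise the environment could defeat the shadow strategy. The token does so on its own. Tokens that stay paired reach $G$ with their groups.

Paired tokens cost at most the shadow load, and at most $3^{2^n}+n+n^2\le\Delta$ tokens are unpaired. Thus $K_k(N)\le K_k(jN)/j+C$. Letting $j\to\infty$ gives the upper bound, and subadditivity gives the lower bound. ∎

In particular, the team size in Corollary 1(b) works for all feasible deadlines.

## VI. Exact capacity per system

We now show that the approximation in Corollary 1(a) cannot be replaced by an exact test. Call an arena a *safety arena* if all its beliefs are accepting. Its *fluid value* is the infimum of the peaks that the controller can guarantee for a fleet of grain 0 and mass 1.

**Proposition 3.** In a safety arena, $\alpha$ equals the fluid value.

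*Proof.* Every strategy is correct. By Lemma 2 with $h=f$, a fleet of $N$ unit tokens can imitate any strategy for a fluid of mass $N$ with extra load at most $C$. With the two grains exchanged, the fluid can likewise imitate the tokens. Divide by $N$ and let $N\to\infty$. ∎

**Remark 2.** Proposition 3 needs dynamic independence. Suppose that tokens wait for free until the environment releases them, and then choose left or right. A gust *common to all tokens* sends one side to a sink of cost 1 and the other to a free sink. A fluid splits evenly and has peak at most $1/2$. Against $N$ tokens, the environment releases one at a time and forces peak $N$.

**Lemma 3.** For every safety arena, one can construct an NTS with observation modes that has the same function $K$ for the formula $\mathbf G\neg\mathit{fail}$.

*Proof.* The states are a sink labeled $\mathit{fail}$ and the triples $(v,c,b)$, where $v\in V$, $c\in g(E)$ and $b\in\{0,1\}$. The initial state is any fixed triple over the initial belief. Action $(e,b)$, for a successor $e$ of $v$, leads from $(v,c,b)$ to every $(v',g(e),b')$ with $v'$ a successor of $e$. All other actions lead to the sink. For each $c\in g(E)$, there is a mode of cost $c$. It always reports $v$, and it reports $b$ exactly in the states whose middle component is $c$.

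A correct strategy must know the current bit, so it must accompany $e$ by the mode of cost $g(e)$. It then knows the state. The bits have no other effect, so the two games have the same achievable peaks. ∎

**Theorem 3.** Given an NTS with observation modes that can satisfy $\mathbf G\neg\mathit{fail}$, and a rational number $\rho$, it is undecidable whether $\alpha\le\rho$.

*Proof.* It is undecidable whether a probabilistic automaton with rational transition probabilities accepts some word with probability greater than $1/2$ [17]. Let the automaton have $\ell\ge2$ states, column-stochastic matrices $P_a$ for $a\in\Sigma$, and the initial unit vector $z_0$. Let $\beta_i=1/2$ for accepting states and $\beta_i=-1/2$ for the others. Write $z_w$ for the distribution after a word $w$. The question is whether $\beta^\top z_w>0$ for some $w$.

*Affine maps.* Put $r=2\ell$, let $J$ be the $r\times r$ all-ones matrix, and add a letter $\#$. Define
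$$W_a=J+\tfrac12\begin{pmatrix}P_a&-P_a\\-P_a&P_a\end{pmatrix}\quad(a\in\Sigma),\qquad W_\#=J+\tfrac12\,\mathbf 1\,(\beta^\top,-\beta^\top).$$
All entries lie in $[1/2,3/2]$, so the maps $\Phi_a(\xi)=W_a\xi-(r-1)\mathbf 1$ are monotone. For $\xi(c,z)=(1+c)\mathbf 1+(z,-z)$, we have
$$\Phi_a(\xi(c,z))=\xi(rc,P_az)\quad(a\in\Sigma),\qquad\Phi_\#(\xi(c,z))=\xi(rc+\beta^\top z,0). \tag{9}$$

*The arena.* We describe a safety arena and consider a fluid of mass $2r$ with capacity $r+1$. In a free first step, the controller gives each token one of $2r$ roles. During the next $2r$ steps, role $i$ pays $r+1$ in the $i$-th step and nothing otherwise. The capacity thus forces mass exactly 1 in each role.

A role determines a *type* in $\{1,\dots,r\}$ and a *flag*. There are two roles of type $i$, and $\xi(0,z_0)_i\in\{0,1,2\}$ of them are flagged.

The play then proceeds in rounds. In a free step at the start of a round, the environment gives each flagged token a letter from $\Sigma\cup\{\#\}$ for that round, and all flags are cleared. The round then has one step for each pair $(a,i)$ of a letter and a type. In this step:

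- a token of type $i'$ that holds letter $a$ pays $W_a(i,i')$;
- in addition, each token of type $i$ either pays 1 or sets its flag, as the controller chooses.

Let $\xi$ list the flagged mass of each type at the start of the round, and let $\xi^a$ be the part that receives letter $a$. Step $(a,i)$ respects the capacity exactly when the mass choosing the flag is at least $\Phi_a(\xi^a)_i$.

*Suppose that $\beta^\top z_w\le0$ for all $w$.* The controller flags the least possible mass. We show that $\xi\le\xi(0,z)$ holds coordinatewise at the start of every round, where $z$ is 0 or some $z_w$. The vector $\xi(0,z)$ lies in $[0,2]^r$, and its entries sum to $r$.

A letter $a$ forces some flagging only if $\|\xi^a\|_1>2(r-1)/3\ge r/2$. So at most one letter does. If this letter is $a\in\Sigma$, then by (9) the required vector is at most $\xi(0,P_az)$. If it is $\#$, or if no letter forces flagging, the required vector is at most $\xi(0,0)$. The required mass never exceeds the available mass 2, so the capacity is respected forever.

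*Suppose that $c=\beta^\top z_w>0$ for some $w$.* Choose $t$ with $r^tc>1$. In each round, the environment gives all flagged tokens the same letter, following the word $w\#^{t+1}$. By (9) and monotonicity, respecting the capacity forces $\xi\ge\xi(r^tc,0)$. Every entry then exceeds 2, which is impossible.

With capacity $r+1+\varepsilon$, the masses of the roles and all inequalities in these finitely many rounds change by $O(\varepsilon)$. The contradiction therefore persists for small $\varepsilon>0$.

So the fluid value is at most $(r+1)/(2r)$ exactly when no word is accepted with probability above $1/2$. Proposition 3 and Lemma 3 complete the reduction. ∎

## VII. Case Study

Consider rovers that share a localization service. In the first step, a rover either calibrates at cost 3 or makes a quick start at cost 1. A calibrated rover either takes a fix at cost 2 and stays calibrated, or skips the fix for free. After a quick start or a skipped fix, it spends two steps recovering, at cost 4 each, and is then calibrated. By Lemma 3, these demands arise from an NTS with observation modes.

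A single rover needs capacity $K(1)=3$, and its best long-run average cost is 2. We compute $\alpha$ by Proposition 3.

Let $b_t$ be the mass that starts quickly or skips in step $t\ge0$, with $b_{-1}=0$. The load is $3-2b_0$ in step 0 and $2+2(b_{t-1}+b_{t-2}-b_t)$ afterwards. Capacity $2+2\eta$ thus requires
$$b_0\ge\tfrac12-\eta,\qquad b_t\ge b_{t-1}+b_{t-2}-\eta\quad(t\ge1).$$
Let $\phi$ be the golden ratio and $w_t=\phi(b_t-\eta)+(b_{t-1}-\eta)$. Then $w_t\ge\phi\,w_{t-1}$. Since $w_t$ is bounded, we must have $w_0\le0$, which gives $\eta\ge1/(2\phi^2)$.

For $\eta=1/(2\phi^2)$, the sequence $b_t=\eta\big(1-(-1/\phi)^{t+1}\big)$ meets all constraints with equality. It is feasible because $0\le b_t<1/3$. Hence
$$\alpha=2+\phi^{-2}=\frac{7-\sqrt5}{2}\approx2.382.$$

Sharing saves about one fifth of the capacity in a large fleet. Since $\alpha$ is irrational, $K(N)>\alpha N$ for every $N$. So no fixed team size attains the limiting rate, although the total excess $K(N)-\alpha N$ stays bounded.

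## VIII. Conclusion and Future Work

For dynamically independent copies of a finite NTS under a recurrence formula, the optimal worst-case sensing capacity is linear in the fleet size up to an additive constant. The slope can be approximated by solving a game for one team of bounded size, but it cannot be compared exactly with a given rational number.

Three questions remain open. First, our proof does not cover all of LTL. Tokens in the pool may take any move of the arena, which is harmless for recurrence but not for persistence formulas such as $\mathbf{FG}p$. Second, we do not know the true dependence of $C$ on the size of the arena. Third, we have not treated probabilistic systems with almost-sure tasks, where the controller may wait for favorable outcomes that an adversary would withhold.
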